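# Offline Policy Evaluation with Dependent Data: The Minimax Rate without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy evaluation can be posed as minimizing the mean squared Bellman error from one trajectory of a behavior policy. For linear features that represent the value function, Dong and Tong proved that approximate stochastic gradient descent has error $O(\log T/\sqrt T)$ after $T$ transitions, and $O(\log^3T/T)$ if the loss is strongly convex. We remove the need for strong convexity and determine how the error depends on the number of states $S$, the feature dimension $d$ and the mixing time $\tau$. A stochastic gradient method applied to a new surrogate loss has expected error at most a multiple of
$$\frac{S^{1/2}(d\min\{S,T\})^{1/4}+\sqrt{dS\tau}+d\tau}{T}\,\log^2T,$$
for both discounted and long-run average rewards. A lower bound for all estimators matches this up to the factor $\log^2T$, for every discount factor $\gamma\in[1/2,1]$. For fixed $d$ and $\tau$ and for $T\ge S$, the optimal rate is thus $S^{3/4}/T$ up to logarithms.

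## 1 Introduction

In offline reinforcement learning (RL), a target policy has to be evaluated from data recorded under a different policy. The record is typically a single trajectory. Its observations are dependent, and the learner cannot return to a state to request another transition.

A natural measure of accuracy is the mean squared Bellman error $l(\theta)$, which treats discounted and long-run average rewards together. Dong and Tong [11] minimize it by stochastic gradient descent (SGD), inserting estimated transition probabilities into the gradient. Their policy evaluation theorem [11, Theorem 3] gives $\mathbb E\,l(\bar\theta_T)=O(\log T/\sqrt T)$, and $O(\log^3T/T)$ if $l$ is strongly convex. The constants hide the dependence on the state space and, in the second bound, on the strong convexity modulus. That modulus can be zero, and it can degenerate as the discount factor tends to one.

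We show that the fast rate needs no curvature, and we identify the size of the constant. Up to a factor $\log^2T$, the minimax error is
$$\mathcal R=\min\left\{1,\ \frac{S^{1/2}(d\min\{S,T\})^{1/4}+\sqrt{dS\tau}+d\tau}{T}\right\}.\tag{1}$$
For fixed $d$ and $\tau$, the error is already small once $T$ exceeds $S^{2/3}$ by a polylogarithmic factor, when almost all states are still unvisited. Dependence in the data does not affect $\mathcal R$, up to constants, as long as $\tau\le\sqrt{\min\{S,T\}/d}$.

### 1.1 Related literature and our contribution

**Finite-time analysis.** The general theory of SGD with Markovian data has been sharpened since [11]. Linear dependence on the mixing time is known under strong convexity [8] and under the Polyak–Łojasiewicz condition [16]. Instance-optimal bounds are known for linear stochastic approximation [15]. These fast rates require curvature or stability, as well as an update direction that is unbiased in stationarity. A single transition does not supply an unbiased gradient of $l$.

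For temporal difference (TD) learning, [13] obtains a $1/T$ rate with no smallest eigenvalue, for on-policy independent samples. The off-policy analysis in [2] needs only realizability of the value function, but it assumes that the TD matrix is invertible and its bounds involve the inverse. Our Theorem 1 is off-policy, uses one trajectory, and has no such condition.

**Bellman error minimization.** Squaring a sampled Bellman residual introduces a bias. The bias disappears if two independent transitions from each sampled state are available [6]. Otherwise one can correct it with an auxiliary function class [5, 9, 12], which gives a $1/T$ rate proportional to the complexity of that class. Without a completeness assumption, the auxiliary class has to be taken as all bounded functions of the state, and the resulting bound is of order $S/T$.

In the other direction, Duan, Jin and Li [12] proved a lower bound of order $\min\{1,\sqrt S/T\}$ for the excess Bellman error, in an episodic model with independent samples. Theirs is the closest earlier lower bound that we know. In the realizable setting of [11], our Theorems 1 and 2 show that the correct exponent of $S$ is $3/4$. They also give the joint dependence on $d$ and $\tau$.

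**Distribution testing.** For fixed $d$ and $\tau$, the sample complexity implied by (1) has the same form as that of closeness testing in Hellinger distance, found by Diakonikolas and Kane [10]. We borrow two ideas from this literature [7, 10]: downweighting frequent elements in the upper bound, and hiding rare elements among frequent ones in a Poissonized lower bound. Here the samples are dependent, the estimate must hold uniformly over a parameter set, and the hard instances must satisfy the Bellman equation at every state.

**Optimization algorithm.** Multiplying estimates from two parts of a sample is the idea behind split-sample instrumental variables [4]. The optimizer we use is the variance-reduced extragradient method of Alacaoglu and Malitsky [1]. Our contributions to the algorithm are the surrogate loss and an inequality showing that its gradient controls $l$, although the surrogate need not be convex.

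### 1.2 Problem setting

Consider a Markov decision process with a state space $\mathcal S$ of size $S$ and a discount factor $\gamma\in(0,1]$. The data are $z_t=(s_t,a_t,r_t,s_{t+1})$, $1\le t\le T$, generated from an arbitrary initial state by a known behavior policy $b$. The target policy $\pi$ uses only actions to which $b$ gives positive probability. Throughout, $T\ge8$.

As in [11], the value function is modeled by $V_\theta(s)=\varphi(s)^\top\theta$ and the average reward by $\zeta^\top\theta$, with $\zeta=0$ when $\gamma<1$. The parameter lies in a compact convex set $\mathcal C\subset\mathbb R^d$. For $z=(s,a,r,s')$, define the weighted TD error and the Bellman residual by
$$X(\theta,z)=\frac{\pi(a|s)}{b(a|s)}\Big(r+(-\zeta+\gamma\varphi(s')-\varphi(s))^\top\theta\Big),\qquad \delta(\theta,s)=\mathbb E[X(\theta,z_t)\mid s_t=s].$$
If $\mu^b$ is the stationary distribution under $b$, the loss of [11] is
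$$l(\theta)=\tfrac12\sum_s\mu^b(s)\,\delta(\theta,s)^2 .$$

**Assumption 1.** Some $\theta^*\in\mathcal C$ solves the Bellman equation, that is, $\delta(\theta^*,\cdot)=0$. Moreover, $|X(\theta,z)|\le M$ for all $\theta\in\mathcal C$ and all transitions $z$ that can occur under $b$.

**Assumption 2.** Under $b$, the state chain satisfies $\|\mathbb P(s_{1+\tau}\in\cdot\mid s_1=s)-\mu^b\|_{TV}\le1/4$ for every $s$.

In particular $l(\theta^*)=0$. Both assumptions follow from those of [11, Theorem 3]. That theorem also assumes a rate for estimating the transition probabilities and $1/\mu^b$, and the inequality $\pi(a|s)\le C_b\,\mu^b(s)b(a|s)$. Summing this inequality over $a$ and $s$ gives $S\le C_b$, so the state space is finite there as well. We need neither condition.

Assumption 2 implies that the total variation distance to $\mu^b$ after $t$ steps is at most $2^{-\lfloor t/\tau\rfloor}$ [14, Section 4.5].

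Let $G$ and $R$ be positive upper bounds on $\|\nabla_\theta X\|$ and on the diameter of $\mathcal C$, in the Euclidean norm. They affect only the step size and the running time. We write $\mathbf P_{\mathcal C}$ for the projection onto $\mathcal C$ and $y_+=\max\{y,0\}$, and we set
$$n=\lfloor T/4\rfloor,\qquad m=\min\{S,T\}.$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Main Methodology and Algorithm

### 2.1 A surrogate loss function for policy evaluation

We use two separated blocks of the trajectory, $I=\{n+1,\dots,2n\}$ and $I'=\{3n+1,\dots,4n\}$. Let $N_s$ be the number of visits to $s$ during $I$. For $t\in I$, let $j_t$ be the number of visits to $s_t$ during $I$ up to and including time $t$. Define the affine functions
$$Y_s(\theta)=\sum_{t\in I:\,s_t=s}\frac{X(\theta,z_t)}{\sqrt{j_t}} .$$
Primed quantities are defined in the same way from $I'$. Set
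$$\kappa=3M\log T,\qquad \psi(y)=(|y|-\kappa)_+^2 .$$
The surrogate loss is
$$\hat l(\theta)=\frac1{2n}\sum_s\hat L(\theta,s),\qquad \hat L(\theta,s)=Y_s(\theta)Y'_s(\theta)+\psi(Y_s(\theta))+\psi(Y'_s(\theta)).\tag{2}$$

Informally, the ingredients of (2) play the following roles.

- The product of two separated blocks replaces double sampling. Pairing consecutive visits would not work, because whether a state is revisited can depend on the transition observed at the earlier visit.
- The weights $j_t^{-1/2}$ keep the noise variance at every state below $M^2\log T$, without knowledge of $\mu^b$.
- The penalty $\psi$ detects a large residual at a state that is visited many times in one block and perhaps never in the other. This happens in slowly mixing chains, and the penalty is what keeps $\tau$ out of the first term of (1).

### 2.2 Policy evaluation with stochastic gradients

For a state visited in $I\cup I'$, put
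$$\hat g(\theta,s)=\frac{\nabla\hat L(\theta,s)}{N_s+N'_s}.$$
If $s$ is the state at a uniformly random time in $I\cup I'$, then $\hat g(\theta,s)$ has mean $\nabla\hat l(\theta)$.

**Algorithm 1.**

1. In one pass over the data, compute $N_s$, $N'_s$ and the coefficients of $Y_s$, $Y'_s$ for the visited states.
2. Set $p=1/m$, $\eta=\sqrt p/(12G^2)$ and $K=\lceil TG^2R^2/M^2\rceil$. Choose $x_0=w_0\in\mathcal C$.
3. For $k=0,\dots,K-1$, draw a new $s$ as above and compute
$$\begin{aligned}v_k&=(1-p)x_k+pw_k,&\theta_k&=\mathbf P_{\mathcal C}\big(v_k-\eta\nabla\hat l(w_k)\big),\\ g_k&=\nabla\hat l(w_k)+\hat g(\theta_k,s)-\hat g(w_k,s),& x_{k+1}&=\mathbf P_{\mathcal C}(v_k-\eta g_k).\end{aligned}$$
Independently, set $w_{k+1}=x_{k+1}$ with probability $p$, and $w_{k+1}=w_k$ otherwise.
4. Return $\bar\theta_T=\frac1K\sum_{k<K}\theta_k$.

The full gradient costs $O(md)$ operations and is recomputed with probability $1/m$. An iteration therefore costs $O(d)$ operations on average, plus two projections. For fixed $GR/M$ there are $O(T)$ iterations, as in [11]. Unlike the method of [11], Algorithm 1 reads the data before it starts to iterate. It does not use $\tau$ or $\mu^b$.

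## 3 Finite-time analysis for Algorithm 1

We first study the surrogate gradient and then apply the results to policy evaluation. All proofs are in the appendices.

### 3.1 The surrogate gradient for dependent data

The first statement is the basic extragradient estimate of [1]. It does not use convexity of $\hat l$.

**Lemma 1.** Under Assumption 1,
$$\frac1K\sum_{k<K}\mathbb E\big[\langle\nabla\hat l(\theta_k),\theta_k-\theta^*\rangle\mid z_1,\dots,z_T\big]\le\frac{12M^2\sqrt m}{T}.$$

The analysis in [11] asks the estimated gradient to be close to the true gradient. We prove a one-sided inequality instead. To state it, normalize $M=1$, put $A=12\kappa^2$, and define
$$\alpha_s(\theta)=n\mu^b(s)\delta(\theta,s)^2,\qquad Q(\theta)=\sum_s\alpha_s(\theta)\min\{1,\alpha_s(\theta)/A\}.$$
The terms with $\alpha_s\ge A$ sum to at most $Q$. By the Cauchy–Schwarz inequality, the other terms sum to at most $\sqrt{SAQ}$. Hence
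$$2n\,l(\theta)=\sum_s\alpha_s(\theta)\le Q(\theta)+\sqrt{SA\,Q(\theta)}.\tag{3}$$

**Proposition 1.** Suppose Assumptions 1 and 2 hold with $M=1$, and $S\le T^2$. With probability at least $1-33\tau/T$, simultaneously for all $\theta\in\mathcal C$,
$$Q(\theta)\le48n\,\langle\nabla\hat l(\theta),\theta-\theta^*\rangle+C\big(\sqrt{dm}+d\tau\big)\log^2T.\tag{4}$$

The noise in (4) grows as the square root of the number of states. Substituting it into (3) produces the exponent $3/4$.

### 3.2 Application to policy evaluation

**Theorem 1.** Under Assumptions 1 and 2, for every $\gamma\in(0,1]$, the output of Algorithm 1 satisfies
$$\mathbb E\,l(\bar\theta_T)-l(\theta^*)\le CM^2\,\mathcal R\,\log^2T,$$
where $\mathcal R$ is defined in (1) and $C$ is an absolute constant.

For a fixed problem the bound is $O(\log^2T/T)$, which improves both rates in [11, Theorem 3]. The discount factor, the features and the policy ratio enter only through $M$ and $d$. Up to logarithms, error $M^2\epsilon$ is reached with
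$$T=\min\left\{\frac{d^{1/4}S^{3/4}}{\epsilon},\frac{d^{1/3}S^{2/3}}{\epsilon^{4/3}}\right\}+\frac{\sqrt{dS\tau}+d\tau}{\epsilon}$$
transitions.

As in [11], a bound on the loss can be converted to other measures of error. Let $\mu^\pi$ be a stationary distribution under $\pi$. Write $V^\pi=V_{\theta^*}$ and $\bar r^\pi=\zeta^\top\theta^*$.

**Corollary 1.** Under Assumptions 1 and 2, let $\epsilon_T$ denote the bound in Theorem 1.

1. If $\nabla^2l\succeq c_0I$ with $c_0>0$, then $\mathbb E\|\bar\theta_T-\theta^*\|^2\le2\epsilon_T/c_0$.
2. If $\gamma<1$ and $\mu^\pi\le C_\pi\mu^b$, then $\mathbb E\sum_s\mu^\pi(s)(V_{\bar\theta_T}(s)-V^\pi(s))^2\le2C_\pi\epsilon_T/(1-\gamma)^2$.
3. If $\gamma=1$ and $\mu^\pi\le C_\pi\mu^b$, then $\mathbb E(\zeta^\top\bar\theta_T-\bar r^\pi)^2\le2C_\pi\epsilon_T$.

## 4 A matching lower bound

An estimator is any rule, possibly randomized, that returns $\hat\theta\in\mathbb R^d$. It may use the trajectory, both policies, the complete feature map, $\gamma$, $\mathcal C$, $M$ and $\tau$.

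**Theorem 2.** Let $\gamma\in(0,1]$ and $M>0$. Let $d\ge1$, $H\ge2$, $S\ge3Hd$ and $\tau\ge16$ be integers. For every estimator there is a problem with at most $S$ states, two actions and $d$ features that satisfies Assumptions 1 and 2 and for which
$$\mathbb E\,l(\hat\theta)-l(\theta^*)\ge c\,\gamma^{2H}H^{-3/4}M^2\,\mathcal R .$$
In this problem both policies generate irreducible aperiodic chains, the reward and next state are independent given the state and action, and
$$\frac{\pi(a|s)}{b(a|s)}\le B:=\max\Big\{2,\ \big[32(1+T(1-\gamma))\big]^{1/(H-1)}\Big\}.$$

Taking $H=2$ shows that Theorem 1 is optimal up to $C\log^2T$ whenever $\gamma\ge1/2$, $S\ge6d$ and $\tau\ge16$.

Larger values of $H$ show that, for long horizons, the difficulty does not come from large importance weights. For $\gamma=1$, the choice $H=6$ gives $B=2$. For $1-\gamma\le1/\log T$, a choice of $H$ of order $\log T$ gives $B=2$ and $\gamma^{2H}\ge c$.

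Each term of (1) has its own obstruction. The first comes from rare informative states hidden among more frequent uninformative ones. The second comes from paths of length about $\tau$ that are traversed at most once. The third comes from regions with holding time about $\tau$ that are never entered.

## 5 Conclusion

With realizable linear features, the Bellman error can be reduced at rate $\tilde O(1/T)$ from one off-policy trajectory, without strong convexity or completeness. The rate (1) is attained by a first-order method and is optimal in $S$, $d$, $\tau$ and $T$ jointly, up to $\log^2T$. We leave open the exact logarithmic factor. We also leave open the minimax rate over the smaller class in which both the discount factor $\gamma<1$ and the bound on $\pi/b$ are held fixed.

## Appendix A. Proof of Lemma 1

We follow [1] and condition on the data throughout.

Since $\sum_{j\le N}j^{-1/2}\le2\sqrt N$, we have $\|\nabla Y_s\|\le2G\sqrt{N_s}$. The derivative $\dot\psi$ is $2$-Lipschitz. Hence $\nabla\hat L(\cdot,s)$ has Lipschitz constant at most
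$$2\|\nabla Y_s\|\|\nabla Y'_s\|+2\|\nabla Y_s\|^2+2\|\nabla Y'_s\|^2\le12G^2(N_s+N_s').$$
It follows that $\eta\|g_k-\nabla\hat l(w_k)\|\le\sqrt p\,\|\theta_k-w_k\|$, and so
$$2\eta\langle g_k-\nabla\hat l(w_k),\theta_k-x_{k+1}\rangle\le p\|\theta_k-w_k\|^2+\|\theta_k-x_{k+1}\|^2.\tag{5}$$
The two projections give
$$\begin{aligned}\eta\langle g_k,x_{k+1}-\theta^*\rangle&\le\langle v_k-x_{k+1},x_{k+1}-\theta^*\rangle,\\ \eta\langle\nabla\hat l(w_k),\theta_k-x_{k+1}\rangle&\le\langle v_k-\theta_k,\theta_k-x_{k+1}\rangle.\end{aligned}\tag{6}$$
For every vector $v$,
$$\begin{aligned}&2\langle v-x_{k+1},x_{k+1}-\theta^*\rangle+2\langle v-\theta_k,\theta_k-x_{k+1}\rangle\\&\qquad=\|v-\theta^*\|^2-\|x_{k+1}-\theta^*\|^2-\|v-\theta_k\|^2-\|\theta_k-x_{k+1}\|^2 .\end{aligned}$$
The left side is affine in $v$. Average this identity over $v=x_k$ and $v=w_k$ with weights $1-p$ and $p$. Combining the result with (5) and (6) gives
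$$2\eta\langle g_k,\theta_k-\theta^*\rangle\le(1-p)\|x_k-\theta^*\|^2+p\|w_k-\theta^*\|^2-\|x_{k+1}-\theta^*\|^2 .$$

Let $\Phi_k=(1-p)\|x_k-\theta^*\|^2+\|w_k-\theta^*\|^2$. By the update of $w_k$, the right side has expectation $\mathbb E[\Phi_k-\Phi_{k+1}]$. Given $(x_k,w_k)$, the point $\theta_k$ is fixed and $g_k$ has mean $\nabla\hat l(\theta_k)$. Summing over $k$ and using $\Phi_0\le2R^2$, we bound the average in the lemma by $R^2/(\eta K)\le12M^2\sqrt m/T$. ∎

## Appendix B. Proof of Proposition 1

Write $\Lambda=\log T$, so that $\kappa=3\Lambda$. Each block is preceded by $n$ unused transitions. The joint law of the two blocks is therefore within total variation distance
$$2\cdot2^{-\lfloor n/\tau\rfloor}\le4\tau/n\le32\tau/T$$
of the law of two independent stationary blocks. We work under the latter law in this appendix and show that (4) fails with probability at most $1/T$.

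For fixed $\theta$, decompose the vector $Y=(Y_s)_s$ as $Y=U+W$, where
$$U_s=\delta(\theta,s)\sum_{j\le N_s}j^{-1/2},\qquad W_s=\sum_{t\in I:\,s_t=s}\frac{X(\theta,z_t)-\delta(\theta,s)}{\sqrt{j_t}}.$$
Put $\hat\alpha_s=N_s\delta(\theta,s)^2$, and write $\Psi(y)=\sum_s\psi(y_s)$ for $y\in\mathbb R^{\mathcal S}$.

We begin with two auxiliary lemmas. The first controls the noise and does not involve the mixing time.

**Lemma 2.** For fixed $\theta\in\mathcal C$, $v\in\mathbb R^{\mathcal S}$ and $x>0$,
$$\mathbb P\big(|\langle v,W\rangle|>\sqrt{2\Lambda x}\,\|v\|\big)\le2e^{-x},\qquad \mathbb P\big(\Psi(W)>4\Lambda x\big)\le5e^{-x}.$$

*Proof.* Given the history up to and including $s_t$, the index $j_t$ is known. The variable $X(\theta,z_t)$ then has mean $\delta(\theta,s_t)$ and lies in $[-1,1]$. Applying Hoeffding's lemma successively gives
$$\mathbb E\exp\Big(\langle v,W\rangle-\tfrac12\sum_{t\in I}v_{s_t}^2/j_t\Big)\le1 .$$
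On every trajectory, $\sum_{t\in I}v_{s_t}^2/j_t\le(1+\log n)\|v\|^2\le\Lambda\|v\|^2$. Thus
$$\mathbb E\,e^{\langle v,W\rangle}\le e^{\Lambda\|v\|^2/2},\tag{7}$$
and the first claim is the Chernoff bound.

For $F\subset\mathcal S$, integrate (7) over $v$ with independent $N(0,1/(2\Lambda))$ coordinates on $F$ and zero coordinates elsewhere. This gives
$$\mathbb E\exp\Big(\sum_{s\in F}\frac{W_s^2}{4\Lambda}\Big)\le2^{|F|/2}.$$
Since $\psi(y)\le(y^2-\kappa^2)_+$ and $S\le T^2$,
$$\mathbb E\,e^{\Psi(W)/(4\Lambda)}\le\sum_{F\subset\mathcal S}\mathbb E\exp\Big(\sum_{s\in F}\frac{W_s^2-\kappa^2}{4\Lambda}\Big)\le\big(1+\sqrt2\,T^{-9/4}\big)^S\le5 .$$
Markov's inequality gives the second claim. ∎

The second lemma says that a large value of $Q$ must show up either at states common to the two blocks, or at states with a large contribution within one block.

**Lemma 3.** For fixed $\theta\in\mathcal C$ and $x\ge1$, with probability at least $1-2e^{-x}$,
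$$Q(\theta)\le4\sum_s\min\{\hat\alpha_s,\hat\alpha_s'\}+4\sum_s\big[(\hat\alpha_s-A)_++(\hat\alpha'_s-A)_+\big]+18\tau\Lambda x .$$

*Proof.* We first show that, for fixed $f:\mathcal S\to[0,1]$, with probability at least $1-e^{-x}$,
$$n\,\mathbb E_{\mu^b}f\le2\sum_{t\in I}f(s_t)+6\tau\Lambda x.\tag{8}$$
Let $t_0=\tau\lceil\log_2n\rceil\le2\tau\Lambda$, and split $I$ into residue classes modulo $t_0$. Given the earlier states in its class, $f(s_t)$ has mean at least $\mathbb E_{\mu^b}f-1/n$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-f(s_t)}$ is at most $\exp(-(\mathbb E_{\mu^b}f-1/n)/2)$. Multiply these bounds within each class, and apply Hölder's inequality across the classes:
$$\mathbb E\exp\Big(-\frac1{t_0}\sum_{t\in I}f(s_t)\Big)\le\exp\Big(-\frac{n\,\mathbb E_{\mu^b}f-1}{2t_0}\Big).$$
Markov's inequality and the bound $1+2t_0x\le6\tau\Lambda x$ prove (8).

Now put $\omega_s=\min\{1,\alpha_s/A\}$ and $\hat\omega_s=\min\{1,\hat\alpha_s/A\}$. Apply (8) to the first block with $f(s)=\omega_s\delta(\theta,s)^2$. Conditionally on the first block, apply it to the second with $f(s)=\hat\omega_s\delta(\theta,s)^2$. With probability at least $1-2e^{-x}$,
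$$Q\le2\sum_s\omega_s\hat\alpha_s+6\tau\Lambda x,\qquad\sum_s\hat\omega_s\alpha_s\le2\sum_s\hat\omega_s\hat\alpha'_s+6\tau\Lambda x .$$
The identity $y=\min\{y,A\}+(y-A)_+$ gives
$$\omega_s\hat\alpha_s\le\hat\omega_s\alpha_s+(\hat\alpha_s-A)_+,\qquad\hat\omega_s\hat\alpha'_s\le\min\{\hat\alpha_s,\hat\alpha'_s\}+(\hat\alpha'_s-A)_+ .$$
Combining these four inequalities proves the lemma. ∎

*Proof of Proposition 1.* Let $\Gamma(\theta)=2n\langle\nabla\hat l(\theta),\theta-\theta^*\rangle$, and set
$$x=\log\big(30T(5n)^d\big)\le Cd\Lambda .$$
Let $W_*$ and $W_*'$ be the noise vectors at $\theta^*$. Since $\delta(\theta^*,\cdot)=0$, we have $Y(\theta^*)=W_*$ and $Y'(\theta^*)=W'_*$. As $Y$ and $Y'$ are affine,
$$\Gamma(\theta)=\sum_s\Big[(Y'_s+\dot\psi(Y_s))(Y_s-W_{*,s})+(Y_s+\dot\psi(Y'_s))(Y'_s-W'_{*,s})\Big].\tag{9}$$

**Step 1: a fixed parameter.** Let $D=\Psi(Y)+\Psi(Y')$. Convexity of $\psi$ and (9) give
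$$\begin{aligned}\Gamma(\theta)\ge{}&2\langle U,U'\rangle+D-\Psi(W_*)-\Psi(W_*')\\&+2\langle W,U'\rangle+2\langle Y,W'\rangle-\langle Y,W'_*\rangle-\langle W_*,Y'\rangle .\end{aligned}\tag{10}$$
Each of the last four terms pairs a noise vector from one block with a vector determined by the other block. Apply the first part of Lemma 2 to each of them, conditionally on that other block. Apply its second part to $W,W',W_*,W'_*$, and apply Lemma 3. All of these conclusions hold outside an event of probability $30e^{-x}$.

A vector $y$ with at most $m$ nonzero coordinates satisfies $\|y\|\le\kappa\sqrt m+\sqrt{\Psi(y)}$. This applies to $Y$, $Y'$ and $W'$. Since $U'=Y'-W'$,
$$\max\{\|Y\|,\|Y'\|,\|U'\|\}\le2\kappa\sqrt m+\sqrt D+2\sqrt{\Lambda x}.$$
Substitute this into (10) and use $6\sqrt{2\Lambda xD}\le D/2+36\Lambda x$:
$$\begin{aligned}\Gamma(\theta)&\ge2\langle U,U'\rangle+D-8\Lambda x-6\sqrt{2\Lambda x}\big(2\kappa\sqrt m+\sqrt D+2\sqrt{\Lambda x}\big)\\&\ge2\langle U,U'\rangle+D/2-C\Lambda^2(\sqrt{dm}+d).\end{aligned}\tag{11}$$

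Since $\sum_{j\le N}j^{-1/2}\ge\sqrt N$, we have $U_sU'_s\ge\min\{\hat\alpha_s,\hat\alpha_s'\}\ge0$. For the same reason,
$$\hat\alpha_s\le U_s^2\le\big(2\kappa+\sqrt{\psi(Y_s)}+\sqrt{\psi(W_s)}\big)^2\le A+3\psi(Y_s)+3\psi(W_s),$$
and likewise for the second block. Lemma 3 therefore gives
$$Q(\theta)\le4\langle U,U'\rangle+12D+96\Lambda x+18\tau\Lambda x .$$
Comparing this with (11), we obtain
$$Q(\theta)\le24\,\Gamma(\theta)+C\Lambda^2(\sqrt{dm}+d\tau).\tag{12}$$

**Step 2: all parameters.** The quantity $\sup_z|X(\theta,z)-X(\tilde\theta,z)|$ is a seminorm of $\theta-\tilde\theta$. In this seminorm, $\mathcal C$ lies in the ball of radius $2$ about $\theta^*$. The volume argument in the quotient space gives a $1/n$-net of $\mathcal C$, contained in $\mathcal C$, with at most $(1+4n)^d\le(5n)^d$ points. By the choice of $x$, (12) holds on the whole net with probability at least $1-1/T$.

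Suppose $\theta$ is moved within $\mathcal C$ by at most $1/n$ in the seminorm. Then the numbers $\alpha_s$ change by a total of at most $2$. The function $\alpha\mapsto\alpha\min\{1,\alpha/A\}$ is $2$-Lipschitz, so $Q$ changes by at most $4$.

In (9), each of the four factors at state $s$ is at most $C\sqrt{N_s+N'_s}$ in absolute value, and changes by at most $C\sqrt{N_s+N'_s}/n$. Since $\sum_s(N_s+N_s')=2n$, the value of $\Gamma$ changes by at most $C$. Thus (12) extends to all of $\mathcal C$ with a larger constant, which is (4). ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Dividing the rewards, $\varphi$ and $\zeta$ by $M$ leaves the iterates unchanged, so assume $M=1$. Then $l\le1/2$ on $\mathcal C$, and the claim is trivial if $\mathcal R=1$. We may therefore assume $\mathcal R<1$, which implies $S\le T^2$.

Fix data for which (4) holds. By Lemma 1,
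$$\bar Q:=\frac1K\sum_{k<K}\mathbb E[Q(\theta_k)\mid z_1,\dots,z_T]\le C(\sqrt{dm}+d\tau)\log^2T.$$
Recall that $A=108\log^2T$. Convexity of $l$, inequality (3) and Jensen's inequality give
$$\begin{aligned}2n\,\mathbb E[l(\bar\theta_T)\mid z_1,\dots,z_T]&\le\bar Q+\sqrt{SA\bar Q}\\&\le C\big(\sqrt{dm}+d\tau+S^{1/2}(dm)^{1/4}+\sqrt{dS\tau}\big)\log^2T.\end{aligned}$$
Here $\sqrt{dm}\le\sqrt{dS\tau}$ and $2n\ge T/4$. The data for which (4) fails contribute at most $33\tau/(2T)\le C\mathcal R$ to the expectation. ∎

*Proof of Corollary 1.* The first claim follows from $l(\theta)\ge\frac{c_0}2\|\theta-\theta^*\|^2$.

For the others, let $f=V_\theta-V^\pi$ and $\chi=\zeta^\top\theta-\bar r^\pi$, and let $P^\pi$ be the transition matrix under $\pi$. Then
$$\delta(\theta,\cdot)=\gamma P^\pi f-f-\chi,\qquad \|\delta(\theta,\cdot)\|^2_{L^2(\mu^\pi)}\le2C_\pi l(\theta).$$
If $\gamma<1$, then $\chi=0$. Since $P^\pi$ has norm one on $L^2(\mu^\pi)$, we get $\|\delta\|_{L^2(\mu^\pi)}\ge(1-\gamma)\|f\|_{L^2(\mu^\pi)}$. If $\gamma=1$, then $\mathbb E_{\mu^\pi}\delta=-\chi$, so $\chi^2\le\|\delta\|^2_{L^2(\mu^\pi)}$. Set $\theta=\bar\theta_T$ and apply Theorem 1. ∎

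## Appendix D. Proof of Theorem 2

By rescaling rewards and features, it suffices to treat $M=6$. We put a prior on a family of problems and test one coordinate at a time, as in Assouad's method. The features grow by a factor $1/\gamma$ toward a rarely observed state, a device used in [3].

### D.1 Construction

Fix positive integers $J,k,q$, a number $w\in[0,1/32]$ and a number $\nu>0$ such that
$$3HdJk\le S,\qquad16kq\le\tau,\qquad dJkq(w+\nu)\le T/16.\tag{13}$$

**States and features.** The trajectory starts at a hub $o$. For each coordinate $i\le d$ there is a group of $J$ paths. Each path consists of $k$ cells. A cell contains a test state $v$ and $2H$ further states $u_{\sigma,j}$, where $\sigma=\pm1$ and $1\le j\le H$. We call the states $u_{\sigma,H}$ top states. The total number of states is $1+dJk(2H+1)\le S$.

Take $\mathcal C=[0,1]^d$ and $\zeta=0$. The hub and the test states have feature zero. In group $i$, set $\varphi(u_{\sigma,j})=\sigma\gamma^{H-j}e_i$, where $e_i$ is the $i$-th basis vector.

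**Prior.** The coordinates $\theta_i^*$ are independent and uniform on $\{1/4,1\}$. Independently, each path is *masking* with probability $w$ and *informative* otherwise.

- A masking path has weight $1$, and each of its test states has $h_v=0$.
- An informative path in group $i$ has weight $\nu$. Each of its test states has $h_v=\pm1/(4\sqrt{\theta_i^*})$, with independent fair signs.

Let $Z$ be the total weight of all paths.

**Policies.** The actions are $0$ and $1$, and $\pi$ always takes action $1$. The policy $b$ takes action $1$ with probability $1/B$ at the states $u_{\sigma,j}$ with $j<H$, and with probability $1/2$ elsewhere.

**Transitions and rewards.** To *leave* a cell is to move to the test state of the next cell on the path. Leaving the last cell leads to the hub with probability $1/q$. Otherwise it starts another lap at the first test state of the same path.

Action $0$ has reward zero. At the hub it stays there, and elsewhere it leaves the current cell. Action $1$ acts as follows.

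- At the hub, the reward is zero. The chain enters the first test state of each path with probability equal to the weight of that path divided by $64T+Z$. Otherwise it stays at the hub.
- At a test state $v$ in group $i$, draw independent signs $\sigma$ and $\rho$ with means $h_v$ and $h_v\theta_i^*$. The next state is $u_{\sigma,1}$ and the reward is $-\gamma^H\rho$.
- At $u_{\sigma,j}$ with $j<H$, the next state is $u_{\sigma,j+1}$ and the reward is zero.
- At $u_{\sigma,H}$, the chain leaves the cell with probability $1/T$ and otherwise stays. Independently, the reward is $\sigma\theta_i^*$ with probability $\beta=1-\gamma+\gamma/T$, and zero otherwise.

### D.2 Verification of the assumptions

Both policies give irreducible chains with a self-loop at the hub. The function $X$ vanishes identically at the hub and at $u_{\sigma,j}$ for $j<H$. At the other states the importance weight is at most $2$, so $|X|\le6$. In group $i$,
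$$\delta(\theta,v)=\gamma^Hh_v(\theta_i-\theta_i^*),\qquad\delta(\theta,u_{\sigma,H})=\sigma\beta(\theta_i^*-\theta_i).\tag{14}$$
Hence Assumption 1 holds.

Let $\mathcal G$ be the event $\{kqZ\le T\}$. By (13) and Markov's inequality, its prior probability is at least $15/16$.

Under $b$, each step in a cell leaves it with probability at least $1/2$. The expected time to reach the hub is therefore at most $2kq$ from any state. So the hub is reached within $16kq$ steps with probability at least $7/8$.

On $\mathcal G$, the chain exits the hub with probability at most $Z/(128T)\le1/(128kq)$ per step. Thus, from any initial state, it is at the hub after $16kq$ steps with probability at least $3/4$. It follows that $\mu^b(o)\ge3/4$, and that the distance to stationarity at that time is at most $1/4$. This distance is nonincreasing in time, so Assumption 2 holds on $\mathcal G$.

An entry into a path produces $q$ laps on average, and each lap visits each test state of the path once. On $\mathcal G$, every test state on an informative path therefore has
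$$\mu^b(v)=\mu^b(o)\frac{q\nu}{2(64T+Z)}\ge\frac{q\nu}{200T}.\tag{15}$$

### D.3 Reduction to independent observations

A *record* of a path lists independent draws of $(\sigma,\rho)$, one for each test state and each lap. It has one lap if $q=1$ and infinitely many laps otherwise.

Consider the following auxiliary experiment. Independently for each path, we observe a Poisson number of independent records, with mean equal to the weight of the path. We also observe an independent Poisson number of blank records, with mean $64T$.

Let $\Delta$ be the total variation distance between the laws of the records of group $i$ given $\theta_i^*=1/4$ and given $\theta_i^*=1$, averaged over the rest of the prior. It does not depend on $i$.

**Lemma 4.** Suppose (13) holds and $\Delta\le1/4$. Then every estimator has expected loss at least $c\gamma^{2H}dJkq\nu/T$ on some problem in $\mathcal G$.

*Proof.* We simulate the trajectory from the auxiliary experiment. Put all records in uniformly random order. Given the problem and the total number of records, they form an i.i.d. sequence, and their path labels have the law of action $1$ at the hub.

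Each time action $1$ is taken at the hub, read the next record. If it is blank, stay at the hub. Otherwise enter its path and use its entries at the test states. All remaining randomness has a known law, except for the rewards at top states, which the simulation sets to zero.

The simulated and true trajectories can be coupled to agree unless one of two events occurs.

- There are fewer than $T$ records. By Chebyshev's inequality, this has probability at most $64T/(63T)^2\le1/32$.
- A nonzero reward is received at a top state. The expected number of climbs from a test state to a top state is at most $TB^{-(H-1)}$. After each climb, action $1$ is taken at the top at most once on average before the cell is left. So this event has probability at most $T\beta B^{-(H-1)}\le1/32$.

Under the prior, the parameters and records of different groups are independent. Any test of $\theta_i^*$ in the auxiliary experiment thus errs with probability at least $(1-\Delta)/2\ge3/8$. Any test based on the trajectory errs with probability at least $5/16$. Rounding $\hat\theta_i$ to $\{1/4,1\}$ shows that
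$$\mathbb P(|\hat\theta_i-\theta_i^*|\ge3/8)\ge5/16 .$$

More than half of the paths in group $i$ are masking with probability at most $2w\le1/16$. Hence, with probability at least $3/16$, the event $\mathcal G$ holds, at least $J/2$ paths of group $i$ are informative, and $|\hat\theta_i-\theta^*_i|\ge3/8$.

In that case, (14), (15) and $|h_v|\ge1/4$ show that group $i$ contributes at least $c\gamma^{2H}Jkq\nu/T$ to the loss. Summing over $i$ gives $\mathbb E[l(\hat\theta)1_{\mathcal G}]\ge c\gamma^{2H}dJkq\nu/T$, which implies the lemma. ∎

### D.4 Choice of parameters

*Proof of Theorem 2.* At an informative test state, after averaging over the sign of $h_v$, a single pair $(\sigma,\rho)$ satisfies
$$\mathbb E\sigma=\mathbb E\rho=0,\qquad\mathbb E\sigma\rho=h_v^2\theta_i^*=1/16.\tag{16}$$
These moments determine its law, so that law does not depend on $\theta_i^*$.

Put $J_0=\lfloor S/(3Hd)\rfloor\ge S/(6Hd)$ and $\tau_0=\lfloor\tau/16\rfloor\ge\tau/32$. In each case below we specify $J,k,q,w$ and a number $\nu_0$, and take
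$$\nu=\min\{\nu_0,\ T/(32dJkq)\}.$$
These choices satisfy (13). Once $\Delta\le1/4$ is checked, Lemma 4 gives the lower bound
$$c\gamma^{2H}\min\{1,\ dJkq\nu_0/T\}.\tag{17}$$

**Case 1.** Take
$$J=J_0,\qquad k=q=1,\qquad w=\tfrac1{32}\min\{1,T/(dJ)\},\qquad\nu_0=\tfrac16(w/J)^{1/4}.$$
The observation from one path is a list $y$ of $N$ pairs of signs. Given $\theta_i^*$, its probability is
$$\frac{we^{-1}4^{-N}}{N!}+\frac{(1-w)e^{-\nu}\nu^N}{N!}f_{N,\theta_i^*}(y),$$
where $f_{N,\theta_i^*}$ is a probability mass function. By (16), the two versions of $f_N$ agree for $N\le1$. For every $N$, their squared Euclidean distance is at most $2$. The two laws $P_0,P_1$ of the observation therefore satisfy
$$\sum_y\big(\sqrt{P_0(y)}-\sqrt{P_1(y)}\big)^2\le\sum_y\frac{(P_0(y)-P_1(y))^2}{P_0(y)+P_1(y)}\le\frac ew\sum_{N\ge2}\frac{(4\nu^2)^N}{N!}\le\frac{16e\nu^4}{w}.$$
The left side is the squared Hellinger distance. It is subadditive over the $J$ paths, which are independent given $\theta_i^*$, and it dominates the squared total variation distance. Thus $\Delta^2\le16e/6^4<1/16$. In (17),
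$$dJkq\nu_0\ge c(dJ)^{1/2}(d\min\{dJ,T\})^{1/4}\ge cH^{-3/4}S^{1/2}(dm)^{1/4}.$$

**Case 2.** If $\tau_0\le J_0$, take
$$k=\tau_0,\qquad q=1,\qquad J=\lfloor J_0/k\rfloor,\qquad w=0,\qquad\nu_0=1/(2\sqrt J).$$
The signs of $h_v$ are independent along a path. By (16), the law of a single record does not depend on $\theta_i^*$. Hence $\Delta$ is at most the probability that some path of the group has two or more records, which is at most $J\nu^2/2\le1/8$. In (17),
$$dJkq\nu_0=dk\sqrt J/2\ge c\sqrt{dS\tau/H}.$$

**Case 3.** Take
$$J=k=1,\qquad q=\tau_0,\qquad w=0,\qquad\nu_0=1/4 .$$
Then $\Delta$ is at most the probability that the path has any record, which is at most $1/4$. In (17), $dJkq\nu_0\ge c\,d\tau$.

If $\tau_0>J_0$, then $d\tau\ge S/H$, and so $d\tau\ge\sqrt{dS\tau/H}$. Case 3 thus also gives the bound of Case 2 in the range that Case 2 omits. The largest of the resulting bounds is at least $c\gamma^{2H}H^{-3/4}\mathcal R$. ∎
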